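# Safe Tables in Probabilistic Databases: Read-Once for Every Query, or #P-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

It is known which conjunctive queries without self-joins have a read-once event expression on all tuple-independent tables. We ask which *tables* have this property for all *queries*. We fix a finite library of tables, each of which either is deterministic or has fixed rational probabilities strictly between 0 and 1. The input is a boolean conjunctive query without self-joins, possibly with constants, over independent copies of these tables.

We first show that all event expressions are read-once exactly when the library is preserved by a ternary operation that we call a *selector*. Computing probabilities is then equivalent to ordinary query evaluation. Our main result is that for every other library the problem is #P-hard, whatever the fixed probabilities are. This gives a trichotomy: polynomial time, NP-equivalent, or #P-hard. Without deterministic tables the middle case disappears, and a reachability test on triples of values separates the other two.

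## 1 Introduction

In a tuple-independent probabilistic database, each row is present independently with a given probability. The answer to a boolean conjunctive query is described by an *event expression*, a monotone formula in the row ids. The expression is *read-once* if it has an equivalent form in which no variable repeats. Its probability is easy to compute from that form.

For queries without self-joins, the role of the query is well understood. A hierarchical query is read-once on every database, and every other query is #P-hard [9, 16], even when all probabilities are 1/2 [2]. Roy, Perduca and Tannen [18], and independently Sen et al. [19], gave algorithms that detect when a hard query is read-once on the data at hand. The algorithm of [18] alternates *row decomposition*, which writes the expression as a sum, with *table decomposition*, which writes it as a product. Its authors point out that this gives no complexity dichotomy, since some expressions are easy without being read-once.

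We obtain a dichotomy by exchanging the roles of the query and the data.

**Example 1.** The running example of [18] has the tables

$$R=\{a_1,b_1,a_2\},\quad S=\{(a_1,c_1),(b_1,c_1),(a_2,c_2),(a_2,d_2)\},\quad T=\{c_1,c_2,d_2\}.$$

On them, the hard query $Q() :- R(x),S(x,y),T(y)$ is read-once. This turns out to have nothing to do with $Q$. Every query, cyclic or not, that joins independent copies of these tables is read-once.

**Example 2.** Take three days $d_1,d_2,d_3$. One table maps them to months $\mu,\mu,\mu'$, and another maps them to weeks $\omega,\omega',\omega'$. Copies of either table alone give only read-once expressions. When both tables are available, computing query probabilities is #P-hard, for any fixed row probabilities in $(0,1)$.

**Problem.** Given a library $\Gamma$ of probabilistic tables, when are all conjunctive queries over independent copies of these tables read-once? When they are not, can some other method still evaluate them all efficiently?

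We consider boolean queries without self-joins in which, as in [18], constants may occur. Each table is either deterministic or has all its probabilities in $(0,1)$. We show that all queries are read-once iff $\Gamma$ has a *selector*, an operation that chooses among three rows consistently across tables. If there is no selector, evaluation is #P-hard. So, unless #P-hard problems are in polynomial time, a library can be evaluated efficiently only if it can be evaluated through read-once forms.

The main difficulty is that the probabilities are fixed, so a reduction cannot switch rows on and off. The table $\{0,1\}^2$ with all probabilities 1/2 shows the issue. Its queries are trivial to decide and their solutions are trivial to count, yet we prove that their probabilities are #P-hard. Our reductions use inclusion–exclusion over *sets* of solutions, with gadgets that control how many values a variable takes in such a set.

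The closest earlier result is the classification of global cardinality constraints by Bulatov and Marx [8]. Our structural argument adapts theirs, as explained in Section 6. The connection with read-once expressions and the hardness theorem are, to our knowledge, new.

**Roadmap.** Section 2 gives definitions. Section 3 characterizes the libraries on which all queries are read-once, and Section 4 proves hardness for all others. Section 5 derives the trichotomy and the reachability test. Sections 6 and 7 cover related work and open problems. Two interpolation lemmas are proved in the appendix.

## 2 Preliminaries

A **table** is a finite nonempty relation whose rows carry rational probabilities. It is **deterministic** if they all equal 1, and **uncertain** if they all lie in $(0,1)$. A **library** $\Gamma$ is a finite set of tables, each of one of these two kinds. We write $D$ for the set of values occurring in $\Gamma$.

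A **query over $\Gamma$** has the form

$$Q() :- R_1(\mathbf x_1),\dots,R_k(\mathbf x_k).$$

Each $R_i$ is its own independent copy of a specified table of $\Gamma$. Each $\mathbf x_i$ is a tuple of variables and constants from $D$, possibly with repetitions. A **solution** is an assignment that turns every $\mathbf x_i$ into a row of $R_i$.

The **event expression** $f_Q$ has one term for each solution, namely the product of the ids of the rows used in the uncertain subgoals. Every term has one id from each uncertain subgoal, so the terms are exactly the prime implicants. We count the constants 0 and 1 as read-once.

The problem $\mathrm{Prob}(\Gamma)$ is to compute the probability of $f_Q$, given $Q$. The problem $\mathrm{Sat}(\Gamma)$ is to decide whether $Q$ has a solution. All reductions are polynomial-time Turing reductions.

An operation $m:D^3\to D$ acts on three rows column by column. It **preserves** a relation if it maps any three of its rows to one of its rows.

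**Definition 1.** A **selector** for $\Gamma$ is an operation $m:D^3\to D$ with $m(a,a,a)=a$ that preserves every table and satisfies

$$m(r,s,t)\in\{r,t\},\qquad m(r,r,t)=t,\qquad m(r,t,t)=r \tag{1}$$

for all rows $r,s,t$ of each uncertain table. A library is **safe** if it has a selector.

A relation on $D$ is **definable** if it can be expressed from the tables, read as ordinary relations, using conjunction, existential quantification, equality and constants. A **sort** is a set $U/\theta$, where $U$ is a nonempty definable set of rows of one uncertain table and $\theta$ is a definable equivalence on $U$. A relation among sorts is definable if its preimage on rows is definable.

Definable relations are closed under conjunction, projection and fixing coordinates. Nonempty definable subsets of sorts are sorts, and so are quotients of sorts by definable equivalences.

Splitting the coordinates of a relation $W$ into two groups turns it into a bipartite graph. It is **rectangular** for this split if $(x,y'),(x,y),(x',y)\in W$ implies $(x',y')\in W$. Equivalently, its edges form vertex-disjoint complete bipartite *blocks*.

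**Definition 2.** An **obstruction** is one of the following.

- A **corner** is a definable relation among sorts that is not rectangular for some split.
- A **Latin square** is a definable $R\subseteq A\times B\times C$, on sorts of size at least 2, in which every choice of two coordinates has exactly one completion.
- A **grid** is a definable bijection $C\to A\times B$, where $A,B,C$ are sorts and $|A|,|B|\ge2$.

## 3 Characterizing the Safe Libraries

**Theorem 1.** *For a library $\Gamma$, the following are equivalent:*

- *(a) $f_Q$ is read-once for every query $Q$ over $\Gamma$;*
- *(b) $\Gamma$ is safe;*
- *(c) $\Gamma$ has no obstruction.*

### 3.1 From Read-Once Forms to Selectors

**Lemma 1.** *(a) implies (b).*

*Proof.* If no table is uncertain, the first projection is a selector. Otherwise we use the indicator construction of [15]. Take a variable $x_{abc}$ for each nonconstant triple in $D^3$, and let $x_{aaa}$ stand for the constant $a$. For each table $T$ and all rows $r,s,t\in T$, take a subgoal $T(x_{r_1s_1t_1},x_{r_2s_2t_2},\dots)$.

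The solutions of this query are the operations that preserve all tables and satisfy $m(a,a,a)=a$. The three projections are solutions. Let $M_1,M_2,M_3$ be their terms.

View the read-once form as a tree. Its prime implicants arise by descending into all children of product nodes and into one child of each sum node. We build a prime implicant $M$ by descending as long as $M_1,M_2,M_3$ make the same choices. At a sum node where they disagree, we copy the part of $M_3$ below that node if $M_1$ and $M_2$ choose the same child. Otherwise we copy the part of $M_1$.

Let $m$ be a solution whose term is $M$. Since $M\subseteq M_1\cup M_3$, we have $m(r,s,t)\in\{r,t\}$ in each uncertain subgoal.

Consider the subgoal for $(r,r,t)$ with $r\ne t$, and the path to its leaf $r$. Both $M_1$ and $M_2$ follow this path, while $M_3$ leaves it. At that point $M$ copies $M_3$, so $m(r,r,t)=t$.

In the subgoal for $(r,t,t)$, both $M_2$ and $M_3$ follow the path to the leaf $t$, while $M_1$ leaves it. There $M$ copies $M_1$, so $m(r,t,t)=r$. ∎

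**Lemma 2.** *(b) implies (c).*

*Proof.* A selector preserves all definable relations on $D$. It therefore induces on each sort an operation satisfying (1), and these operations preserve the definable relations among sorts.

They map $(x,y'),(x,y),(x',y)$ to $(x',y')$, which excludes corners. In a grid, choose $x\ne x'$ and $y\neq y'$. The same computation in $C$ returns neither the first nor the third argument, contrary to (1).

In a Latin square $R$, take $(a,b,c)\notin R$ and its completions $(a',b,c),(a,b',c),(a,b,c')\in R$. These map to $(a',b,c')$. Then $(a',b)$ has two completions, a contradiction. ∎

### 3.2 Row and Table Decomposition

In this subsection $\Gamma$ has no obstruction. We write $W_J$ for the projection of $W$ on a set $J$ of coordinates.

**Lemma 3.** *Let $W$ be a definable relation among $k\ge2$ sorts. If $(w_i,w_j)\in W_{ij}$ for all $i\neq j$, then $w\in W$.*

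*Proof.* Suppose not, and take a minimal $J$ with $w_J\notin W_J$. Then $|J|\ge3$. In $W_J$, fix all but three coordinates to their values in $w$. This gives a definable $R\subseteq A\times B\times C$ with

$$(a,b,c)\notin R,\qquad (a',b,c),\ (a,b',c),\ (a,b,c')\in R. \tag{2}$$

Choose an instance of (2) with $|A|+|B|+|C|$ minimal. Then $R$ projects onto each sort, and each sort has at least two elements.

View $R$ as a graph between $A$ and $B\times C$. By rectangularity, having a common neighbor is a definable equivalence on $A$, and equivalent elements have the same neighbors. Passing to the quotient preserves (2), so this equivalence is equality. Thus the last two coordinates have at most one completion.

The projection of $R$ on $A\times B$ is also rectangular. Its block containing $(a,b)$ has definable sides and contains $(a',b)$ and $(a,b')$. Restricting to this block preserves (2), so the block is all of $A\times B$.

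Both arguments apply to every pair of coordinates. Hence $R$ is a Latin square, a contradiction. ∎

Call an equivalence *proper* if it has at least two classes.

**Lemma 4.** *Every sort $X$ with $|X|\ge2$ has a greatest proper definable equivalence.*

*Proof.* Equality is proper, so a maximal one exists. Suppose that $\theta\ne\eta$ are both maximal. The composition $\theta\circ\eta$ is definable, reflexive and rectangular. A reflexive rectangular relation is an equivalence. This one contains both $\theta$ and $\eta$, so it equals $X^2$. The natural map $X/(\theta\cap\eta)\to X/\theta\times X/\eta$ is then a grid. ∎

**Lemma 5.** *For every definable relation $W\subseteq X_1\times\dots\times X_k$ among sorts, the expression $f_W=\sum_{w\in W}\prod_i v_{i,w_i}$ is read-once. Here the $v_{i,a}$ are distinct boolean variables.*

*Proof.* We may assume that $W$ is nonempty and projects onto each $X_i$. We use induction on $\sum_i|X_i|$. The case $k\le1$ is clear. For $k\geq2$, join coordinates $i\neq j$ by an edge when $W_{ij}\ne X_i\times X_j$.

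*Table decomposition.* Suppose that this graph is disconnected. By Lemma 3, $W$ is the product of its projections on the components. So $f_W$ is a product of smaller expressions with disjoint variables.

*Row decomposition.* Suppose that the graph is connected. Then every $|X_i|\ge2$. Let $\theta_i$ be the equivalence given by Lemma 4.

For an edge $ij$, the relation $W_{ij}$ has at least two blocks. Their sides in $X_i$ form a proper definable equivalence, which refines $\theta_i$. Hence, for $w\in W$, the value $w_j$ determines the $\theta_i$-class of $w_i$. This gives a definable map from $X_j$ onto $X_i/\theta_i$. Its kernel is proper and therefore refines $\theta_j$. So for $w,w'\in W$, the relation $w_i\,\theta_i\,w_i'$ implies $w_j\,\theta_j\,w_j'$. The converse holds by symmetry.

By connectivity, all the $\theta_i$ induce the same partition of $W$. It has at least two parts, each is definable, and different parts share no value in any coordinate. So $f_W$ is a sum of smaller expressions with disjoint variables. ∎

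For a query $Q$, let $W$ record the rows that its solutions use in the uncertain subgoals. Then $W$ is definable and $f_Q=f_W$. Thus (c) implies (a), which proves Theorem 1.

## 4 Proving Hardness for Unsafe Libraries

**Theorem 2.** *If a library $\Gamma$ is not safe, then $\mathrm{Prob}(\Gamma)$ is #P-hard.*

By Theorem 1 it suffices to treat the three obstructions. We reduce from the following #P-hard problems. In (H2) and (H3) the input is a multigraph $G=(V,E)$.

- **(H1)** Counting the independent sets of a bipartite graph [17].
- **(H2)** Computing $\sum_{x:V\to\{1,\dots,q\}}\prod_{uv\in E}P_{x(u)x(v)}$, for a fixed symmetric $q\times q$ matrix $P$ with positive integer entries and rank at least 2 [7].
- **(H3)** Computing $Y_G(\gamma,\xi)=\sum_{F\subseteq E}\gamma^{c(F)}\xi^{|F|}$, for fixed rationals $\gamma\notin\{0,1\}$ and $\xi>0$ [13]. Here $c(F)$ is the number of components of $(V,F)$.

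Up to a simple nonzero factor, $Y_G(\gamma,\xi)$ is the Tutte polynomial at $(1+\gamma/\xi,\,1+\xi)$, which is not an exceptional point of [13].

### 4.1 Networks, Weights and Costs

A **weight** on a sort $X$ assigns a rational number to each nonempty $S\subseteq X$. A **network** $N$ consists of variables ranging over sorts, definable constraints, and any number of weights attached to each variable. For a set $\mathcal S$ of solutions, let $\mathcal S_v$ be the set of values taken by the variable $v$. Define

$$Z(N)=\sum_{\mathcal S\neq\emptyset}(-1)^{|\mathcal S|-1}\prod_{w\text{ attached at }v}w(\mathcal S_v).$$

We write $[\cdot]$ for the truth value of a condition. A **list** $L\subseteq X$ is the weight $[S\subseteq L]$. If all weights are lists, then $Z(N)$ is 1 when some solution respects them all, and 0 otherwise. By Möbius inversion every weight is a linear combination of lists, and $Z$ is linear in each attached weight.

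In particular, a **product weight** $\prod_{a\in S}p(a)$ with $0\le p\le1$ is the average of a random list that keeps each $a$ independently with probability $p(a)$. With such weights, $Z(N)$ is the probability that some solution survives. The **table weight** of an uncertain table is the product weight given by its row probabilities.

A **gadget** is a network with a distinguished variable $x$. If its weights are lists, it acts on $x$ as the list of values that extend to a solution respecting them. Extending linearly defines the weight of any gadget. Gluing a gadget at a variable has the same effect on $Z$ as attaching its weight.

The **available** weights form the smallest class that contains the table weights and is closed under two rules.

- **(G)** The weight of a gadget whose own weights are available is available.
- **(I)** Let $w$ be available and nowhere zero, and let $w'$ be a weight on the same sort. If, for each $n$, the value of $\prod_{i\le n} w(S_i)$ determines that of $\prod_{i\le n} w'(S_i)$, then $w'$ is available.

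**Lemma 6.** *Fix finitely many definable relations and available weights. Computing $Z(N)$ for networks built from them reduces to $\mathrm{Prob}(\Gamma)$.*

An integer-valued function $\phi$ on the nonempty subsets of a sort is a **cost** if $2^\phi$ is available. The next lemma supplies costs. Both lemmas are proved in Appendix A.

**Lemma 7.**

1. *Constants are costs, and so are integer-valued rational combinations of costs on one sort. If $\phi$ is a cost, then $\tau^\phi$ is available for each rational $\tau\ne0$, and so is the indicator of the sets minimizing $\phi$.*
2. *If $g:X\to Y$ is a definable map and $\phi$ is a cost on $Y$, then $S\mapsto\phi(g(S))$ is a cost on $X$.*
3. *Let the $w_\lambda(S)$ be nonzero polynomials in $\mathbb Q[\lambda]$ such that $w_\lambda$ is available for each positive integer $\lambda$. Let $h$ be a homomorphism to $(\mathbb Z,+)$ from the multiplicative group they generate. Then $S\mapsto h(w_\lambda(S))$ is a cost.*
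4. *Every sort has a **positive additive cost**, that is, one of the form $n(S)=\sum_{a\in S}n_a$ with all $n_a\geq1$.*

We compute gadget weights below as probabilities. The resulting formulas are polynomial identities in the parameters, so they also hold outside $[0,1]$.

### 4.2 Corners

**Lemma 8.** *If $\Gamma$ has a corner, then $\mathrm{Prob}(\Gamma)$ is #P-hard.*

*Proof.* Let $(x,y'),(x,y),(x',y)\in W$ and $(x',y')\notin W$. Let $X$ be the neighborhood of $y$, and $Y$ that of $x$. These are definable sets of tuples. The graph induced on $X\times Y$ is not complete, and each side has a *universal* vertex, adjacent to the whole other side.

Choose definable $X,Y$ with these two properties and with $|X|+|Y|$ minimal. Let $X_0\subsetneq X$ and $Y_0\subsetneq Y$ be the sets of universal vertices.

For $a\in X\setminus X_0$, shrink $Y$ to the neighbors of $a$ in $Y$. Both sides still have universal vertices, so by minimality the graph becomes complete. Hence the neighbors of $a$ in $Y$ are exactly $Y_0$, and

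$$W\cap(X\times Y)=(X_0\times Y)\cup(X\times Y_0).$$

Take a bipartite graph with sides $V_1,V_2$. Give each vertex a tuple of variables, constrained to $X$ on the left and to $Y$ on the right. Impose $W$ on each edge. Attach to each variable the weight $2^{-n}$, where $n$ is a positive additive cost on its sort.

Call a left vertex *free* if a tuple of $X_0$ survives there. Call it *occupied* if a tuple of $X$ survives but none of $X_0$ does. These events have probabilities $p_0,p_1>0$. Define $p_0',p_1'>0$ likewise on the right.

A solution survives iff every vertex is free or occupied and the occupied vertices form an independent set. So, up to a known factor, $Z$ is the value of

$$\sum_{I\text{ independent}}s^{|I\cap V_1|}\,t^{|I\cap V_2|}$$

at $s=p_1/p_0$ and $t=p_1'/p_0'$.

Adding $i$ pendant neighbors to every left vertex multiplies $s$ by $(p_0'/(p_0'+p_1'))^i$, again up to a known overall factor. We can vary $t$ independently in the same way. Interpolation recovers the polynomial, and hence solves (H1). ∎

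### 4.3 Latin Squares

**Lemma 9.** *If $\Gamma$ has a Latin square and no corner, then $\mathrm{Prob}(\Gamma)$ is #P-hard.*

*Proof.* Fixing one coordinate of the square gives a definable bijection between the other two sorts. We use such bijections to identify all three with one sort $A$ of size $q\ge2$, and write the square as $z=x\circ y$. We identify the first two sorts by fixing the third coordinate. Consequently $a\circ a$ is the same element $c_0$ for all $a$.

Let $n$ be a positive additive cost on $A$. Since $\sum_{b\in A} n(S\circ b)=n(A)\,|S|$, Lemma 7 shows that $|S|$ is a cost.

*Detecting singletons.* Consider the gadget $z=x\circ y$ with weight $\nu^{|S|}$ at $y$ and weight $(1-\epsilon)^{|S|}$ at $z$. Its weight $w(S)$ is the probability that each $a\in S$ has some $b$ for which both $b$ and $a\circ b$ are kept. For singletons,

$$w(\{a\})=1-\bigl(1-(1-\epsilon)\nu\bigr)^q.$$

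If $y$ keeps exactly one value, success has probability $(1-\epsilon)^{|S|}$. If it keeps two or more, failure requires two deletions at $z$. Hence

$$w(S)=1-(1-\nu)^q-\epsilon\,|S|\,q\nu(1-\nu)^{q-1}+\epsilon^2r_S(\epsilon,\nu) \tag{3}$$

for some polynomial $r_S$.

Let $\zeta\ne1$ be a $q$-th root of unity, and put $\nu_\epsilon=(1-\zeta)/(1-\epsilon)$. This is a simple root of each $w(\{a\})$ as a polynomial in $\nu$. Subtracting the singleton case of (3) gives, at $\nu=\nu_\epsilon$,

$$w(S)=-\epsilon\,(|S|-1)\,q(1-\zeta)\zeta^{q-1}+O(\epsilon^2).$$

Fix a rational $\epsilon>0$ so small that this is nonzero whenever $|S|\ge2$. Apply Lemma 7(3) with parameter $\nu$, taking $h$ to be the order of vanishing at $\nu_\epsilon$. It shows that $[\,|S|=1\,]$ is a cost. So the weight

$$2^{[|S|=1]}=[S\subseteq A]+\sum_{a\in A}[S\subseteq\{a\}] \tag{4}$$

is available.

*The reduction.* Orient $G$ arbitrarily. Take a variable $x_u$ for each vertex, and a variable $z_e=x_u\circ x_v$ with weight (4) for each edge $e=uv$. Expanding (4) shows that $Z$ is the sum, over $F\subseteq E$, of the number of assignments to $(z_e)_{e\in F}$ that extend to a solution.

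Consider a component of $(V,F)$ with $r$ vertices, one of which is $u$. The relation between $x_u$ and the tuple of edge values is definable, hence rectangular. The all-$c_0$ tuple is compatible with every value of $x_u$. Therefore every realizable tuple is.

The edge values and $x_u$ determine all other vertex values in the component. So exactly $q^{r-1}$ tuples are realizable, and

$$Z=\sum_{F\subseteq E}q^{|V|-c(F)}=q^{|V|}\,Y_G(1/q,1).$$

This is hard by (H3). ∎

### 4.4 Grids

**Lemma 10.** *If $\Gamma$ has a grid, then $\mathrm{Prob}(\Gamma)$ is #P-hard.*

*Proof.* Identify $C$ with $A\times B$. Let $n$ be a positive additive cost on $C$, with values $n_{ab}$. By Lemma 7(2), $n_b(S)=\sum_{a\in S}n_{ab}$ is a cost on $A$ for each $b\in B$. Everything we prove about $A$ also holds for $B$ by symmetry.

For a graph $G$, let $N_G$ be the following network. It has a variable $x_u$ of sort $A$ for each vertex, and a variable $y_e$ of sort $B$ for each edge. For each of the two ends $u$ of each edge $e$, it has a variable $z_{ue}=(x_u,y_e)$.

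*Step 1: a quadratic cost.* We claim that

$$\kappa(S)=\sum_{\{a,a'\}\subseteq S}\ \sum_{b\ne b'}n_{ab}\,n_{a'b'}$$

is a cost on $A$. The outer sum is over two-element subsets, and the inner sum is over ordered pairs.

The weight $[S=B]$ on $B$ is available, since $B$ is the unique maximizer of a positive additive cost. Its expansion into lists is $\sum_{L\subseteq B}(-1)^{|B|-|L|}[S\subseteq L]$. Take the gadget $z=(x,y)$ with this weight at $y$ and with $\lambda^n$ at $z$. Up to a global sign, which rule (I) removes, its weight is

$$w_\lambda(S)=\sum_{\emptyset\ne L\subseteq B}(-1)^{|L|-1}\prod_{a\in S}\Bigl(1-\prod_{b\in L}(1-\lambda^{n_{ab}})\Bigr).$$

Put $\lambda=e^t$. The product over $a$ equals

- $e^{tn_b(S)}$, when $L=\{b\}$;
- $1-t^2\sum_{a\in S}n_{ab}n_{ab'}+O(t^3)$, when $L=\{b,b'\}$;
- $1+O(t^3)$, when $|L|\ge3$.

Thus

$$w_{e^t}(S)=1+t\sum_b n_b(S)+t^2\Bigl(\tfrac12\sum_b n_b(S)^2+\sum_{b<b'}\sum_{a\in S}n_{ab}n_{ab'}\Bigr)+O(t^3).$$

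The coefficient of $t^2$ in the logarithm of this series is

$$\sum_{b<b'}\Bigl(\sum_{a\in S}n_{ab}n_{ab'}-n_b(S)\,n_{b'}(S)\Bigr)=-\kappa(S).$$

This coefficient is additive under multiplication of series. Lemma 7(3) now proves the claim.

*Step 2: reduction to rank one.* The minimizers of $\kappa$ are the singletons, so the indicator of singletons is available. In $N_G$, attach this indicator to every $x_u$ and $y_e$, and attach $2^n$ to every $z_{ue}$. Only single solutions contribute to $Z$. The result is the sum in (H2) for $P=MM^{\mathsf T}$, where $M=(2^{n_{ab}})$.

If $M$ has rank at least 2, then so does $P$, and we are done. So assume that $M$ has rank 1. This means that $n_{ab}=\alpha_a+\beta_b$ for some integers $\alpha_a,\beta_b$.

*Step 3: cardinality is a cost on $A$.* If $\beta_b\ne\beta_{b'}$ for some $b,b'$, we use $n_b(S)-n_{b'}(S)=(\beta_b-\beta_{b'})|S|$.

Otherwise $n_{ab}=j_a\geq1$ depends only on $a$. The gadget $z=(x,y)$, with $\lambda^n$ at $z$ and no other weight, has weight

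$$\prod_{a\in S}g(\lambda^{j_a}),\qquad\text{where } g(u)=1-(1-u)^{|B|}.$$

The roots of $g$ are $1-\zeta$ with $\zeta^{|B|}=1$. Some such $\zeta$ has negative real part, so the largest modulus $\rho$ of a root exceeds 1. The largest modulus of a root of $g(\lambda^j)$ is $\rho^{1/j}$, which strictly decreases with $j$.

It follows that the polynomials $g(\lambda^j)$ are multiplicatively independent. Indeed, in a nontrivial relation, the one with the least $j$ would have a root that all the others lack. So some homomorphism sends each of them to 1, and Lemma 7(3) shows that $|S|$ is a cost.

In both cases $\alpha(S)=\sum_{a\in S}\alpha_a=n_b(S)-\beta_b|S|$ is also a cost.

*Step 4: light sets.* Number the elements of $A$ so that $\alpha_1\le\alpha_2\le\cdots$, and those of $B$ so that $\beta_1\le\beta_2\le\cdots$. A *light singleton* of $A$ is a singleton with $\alpha(S)=\alpha_1$. A *light pair* is a pair with $\alpha(S)=\alpha_1+\alpha_2$. Both are called *light sets*.

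The minimizers of the cost $\phi(S)=\alpha(S)-\alpha_2|S|$ consist of one element of value $\alpha_1$ and any number of further elements of value $\alpha_2$. The contribution of a pair $\{a,a'\}$ to $\kappa$ is positive and depends only on $\alpha_a,\alpha_{a'}$. So, on these minimizers, the cost

$$\psi(S)=\kappa(S)-(|S|-1)\,\kappa(\{1,2\})$$

is zero for $|S|\le2$ and positive for $|S|\ge3$.

For a large integer $K$, the minimizers of $K\phi+\psi$ are therefore the light sets. The minimizers of $K'(K\phi+\psi)-|S|$, for large $K'$, are the light pairs. Both indicators are available, on $A$ and on $B$.

*Step 5: the reduction.* In $N_G$, attach the indicator of light pairs to each $x_u$, and the indicator of light sets to each $y_e$. For any contributing $\mathcal S$ and any end $u$ of an edge $e$, we claim that

$$n(\mathcal S_{z_{ue}})-(\beta_2-\beta_1)(|\mathcal S_{y_e}|-1)\ \ge\ \alpha_1+\alpha_2+2\beta_1, \tag{5}$$

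with equality iff $|\mathcal S_{z_{ue}}|=2$.

If $|\mathcal S_{y_e}|=1$, then $|\mathcal S_{z_{ue}}|=2$ and equality holds. If $|\mathcal S_{y_e}|=2$, then $\mathcal S_{z_{ue}}$ contains a perfect matching between $\mathcal S_{x_u}$ and $\mathcal S_{y_e}$. This matching costs $\alpha_1+\alpha_2+\beta_1+\beta_2$, and any further element increases the cost. This proves (5).

The left side of (5) is a sum of two costs. Attach $j$ copies of the two corresponding weights for each end of each edge. Then $Z=\sum_i c_i2^{ij}$, where $i$ ranges over the $O(|E|)$ possible totals of the left sides. By varying $j$ we recover all the $c_i$. In particular, we obtain the signed count $Z^*$ of the contributing sets $\mathcal S$ in which every $\mathcal S_{z_{ue}}$ has size 2.

To evaluate $Z^*$, fix all the sets $\mathcal S_{x_u}$ and $\mathcal S_{y_e}$, and let $F=\{e:|\mathcal S_{y_e}|=2\}$. Edges outside $F$ impose no further condition. Along an edge in $F$, the variables $x_u$ and $y_e$ must determine each other on $\mathcal S$.

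So, on a component of $(V,F)$ with $r$ vertices and $s$ edges, $\mathcal S$ projects to two assignments that differ in all $r+s$ variables. There are $2^{r+s-1}$ such unordered pairs.

Once these pairs are chosen, $\mathcal S$ is any subset of $\{0,1\}^{c(F)}$ that takes both values in each coordinate. Inclusion–exclusion over the sets $L_i$ of values allowed in each coordinate gives

$$\sum_{\mathcal S}(-1)^{|\mathcal S|-1}=\prod_{i=1}^{c(F)}\ \sum_{\emptyset\ne L_i\subseteq\{0,1\}}(-1)^{2-|L_i|}=(-1)^{c(F)}.$$

Let $\ell$ be the number of light pairs of $A$. Let $\ell_1$ and $\ell_2$ be the numbers of light singletons and light pairs of $B$. All three numbers are positive, and

$$Z^*=\ell^{|V|}\sum_{F\subseteq E}\ell_1^{|E|-|F|}\ell_2^{|F|}\,2^{|V|+|F|-c(F)}(-1)^{c(F)}=(2\ell)^{|V|}\ell_1^{|E|}\;Y_G\!\left(-\tfrac12,\tfrac{2\ell_2}{\ell_1}\right).$$

This is hard by (H3). ∎

Lemmas 8–10, together with Lemma 6 and Theorem 1, prove Theorem 2.

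## 5 Discussion of the Complexity of Query Answering

We now combine the two sides.

**Theorem 3.** *For every library $\Gamma$, one of the following holds.*

1. *$\Gamma$ is safe, $\mathrm{Sat}(\Gamma)$ is in P, and $\mathrm{Prob}(\Gamma)$ is computable in polynomial time.*
2. *$\Gamma$ is safe, $\mathrm{Sat}(\Gamma)$ is NP-complete, and $\mathrm{Prob}(\Gamma)$ is Turing equivalent to it.*
3. *$\Gamma$ is not safe, and $\mathrm{Prob}(\Gamma)$ is #P-hard.*

*Proof.* By Theorem 2, we may assume that $\Gamma$ is safe. A query has a solution iff its probability is positive, so $\mathrm{Sat}(\Gamma)$ reduces to $\mathrm{Prob}(\Gamma)$.

Conversely, after substituting constants, one call to $\mathrm{Sat}(\Gamma)$ decides whether one or two given row ids occur in a common term of $f_Q$. This yields the co-occurrence graph of $f_Q$. The expression is read-once by Theorem 1. Its read-once form is found by recursively splitting into the components of this graph or of its complement [12], and the probability follows.

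Finally, $\mathrm{Sat}(\Gamma)$ is the constraint satisfaction problem for a fixed finite set of relations, namely the tables and the constants. Every such problem is in P or NP-complete [5, 21]. ∎

The case that applies does not depend on the numerical probabilities of the uncertain tables. Case 2 occurs, for example, for a deterministic disequality table on three values together with an uncertain unary table on other values.

**Libraries without deterministic tables.** Here safety has a simpler description. The **triple graph** has as vertices the triples $(a,b,c)$ of values with $a\ne c$. Two vertices are adjacent if both are columns of a matrix formed by three rows of one table, with repeated rows allowed. A **bad path** joins a vertex of the form $(a,a,b)$ to one of the form $(c,d,d)$. For a finite library, the existence of a bad path can be tested in polynomial time.

**Theorem 4.** *Let $\Gamma$ be a finite or infinite set of uncertain tables.*

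1. *If there is no bad path, then every query over $\Gamma$ is read-once. Its probability can be computed in time polynomial in the size of the query and of the tables it uses.*
2. *If there is a bad path, then $\mathrm{Prob}(\Gamma')$ is #P-hard for some finite $\Gamma'\subseteq\Gamma$.*

*Proof.* A query and a path each involve finitely many tables, so we may assume that $\Gamma$ is finite.

Suppose that there are both a bad path and a selector $m$. Each end of the path is a column of some matrix. Applying (1) to the first and third rows of that matrix gives $m(a,a,b)=b$ and $m(c,d,d)=c$.

If $m$ returns the third entry of a vertex, then it returns the third row of every matrix having that vertex as a column. It therefore returns the third entry of every neighbor. Following the path gives $m(c,d,d)=d$, a contradiction. Theorem 2 now gives part 2.

Suppose that there is no bad path. Let $m$ return the third entry on all components that contain a vertex $(a,a,b)$, and the first entry on all other triples. For rows $r,s,t$ of a table, the columns in which $r$ and $t$ differ lie in one component. Hence $m(r,s,t)\in\{r,t\}$. Also $m(a,a,b)=b$ and $m(c,d,d)=c$, so $m$ is a selector.

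Moreover, $m(x,m(x,y,z),z)$ is a majority operation preserving all tables and constants. When such an operation exists, constraints can be replaced by their binary projections, and strong 3-consistency decides satisfiability [14]. This takes time polynomial in the query and the tables together. The algorithm of Theorem 3 then gives part 1. ∎

**The examples.** In Example 1, adjacent vertices have the same triple of subscripts. Along a bad path the three subscripts would therefore all be equal. But three rows of $S$ with equal subscripts agree in one column, so they create no edge. The library is safe.

In Example 2, the path $(\mu,\mu,\mu'),\ (d_1,d_2,d_3),\ (\omega,\omega',\omega')$ is bad. With the month table alone, every nontrivial component consists of one triple of months and the triples of days that map to it. A bad path would force that triple of months to be constant, so there is none. The same argument applies to the week table alone.

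## 6 Related Work

The dichotomies of Dalvi and Suciu [9, 10] fix the query and vary the data. In [10], constraint satisfaction is mentioned as a dual problem. Amarilli and Kimelfeld [2] prove hardness for non-hierarchical queries when every probability is 1/2. Theorem 2 is a counterpart for fixed tables, and it covers every choice of rational probabilities in $(0,1)$. Amarilli, Bourhis and Senellart [1] classify families of growing instances by treewidth, for fixed queries. Amarilli, Monet and Senellart [3] study combined complexity for particular classes of graph queries and instances.

Bulatov and Marx [8] show that satisfying a global cardinality constraint is tractable for languages preserved by a majority operation and a conservative Mal'tsev operation, and NP-complete otherwise. They characterize these languages by rectangularity, decomposability into binary relations, and the absence of crossing equivalences. Their algorithm also splits instances recursively. Section 3.2 adapts these ideas to sorts.

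A selector is a similar condition, known in algebra as a conservative Pixley operation. It is imposed here on whole rows of the uncertain tables, and only on those. The hardness proofs of [8] use cardinality constraints, which our queries cannot state.

Counting *solutions* has its own dichotomy [4], in which the failure of rectangularity is also a source of hardness [6]. Our problem counts possible worlds instead, and the boundary is different. Full tables and linear equations are easy for counting solutions, but they give grids and Latin squares here. Our interpolation arguments build on those of Valiant [20] and of Dyer and Greenhill [11].

## 7 Conclusions and Future Work

We have classified libraries of deterministic and uncertain tables by the complexity of evaluating all conjunctive queries without self-joins over them. Either row and table decomposition always succeed, or the problem is #P-hard with the probabilities that the tables already carry.

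Two restrictions remain. First, our classification does not cover a table that mixes probability 1 with smaller probabilities. Terms can then absorb one another, and safety needs a different definition. Second, our reductions use constants in queries. We do not know whether Theorem 4 remains true without them for all fixed probabilities.

## A Proofs from Section 4

**Proof of Lemma 6.** List the finitely many weights used in deriving the given ones, in order of derivation. We eliminate them from last to first. A weight obtained by (G) is replaced by its gadget.

Suppose that $w'$ is obtained from $w$ by (I) and is attached $n$ times. Replace each of these attachments by $j$ copies of $w$. The resulting value is

$$Z_j=\sum_\rho c_\rho\,\rho^{\,j},$$

where $\rho$ ranges over the distinct products of $n$ values of $w$, and the $c_\rho$ do not depend on $j$. These products are nonzero. There are polynomially many of them, because $w$ has a fixed finite set of values, and we can list them.

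The values $Z_1,Z_2,\dots$ therefore determine the $c_\rho$ through a Vandermonde system. The original value is $\sum_\rho c_\rho\rho'$, where $\rho'$ is the product of values of $w'$ determined by $\rho$.

Eventually only table weights remain. Represent each network variable of sort $U/\theta$ by a tuple of query variables constrained to $U$. Replace all constraints by their definitions, and each table weight by a subgoal. Remove equalities by substitution; if two distinct constants are equated, the answer is 0.

Now $Z(N)$ is the probability of the resulting query, provided that the subgoals coming from definitions are treated as deterministic. Some of these subgoals may use uncertain tables. Repeat each of those $j$ times, with independent copies. By inclusion–exclusion over solutions, the probability of the new query is $\sum_\rho c_\rho\rho^j$, where $\rho$ ranges over polynomially many nonzero products of row probabilities. Recover the $c_\rho$ as before. The required value is $\sum_\rho c_\rho$. ∎

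**Proof of Lemma 7.**

(1) A one-variable gadget multiplies its weights, and with no weights it gives the constant weight 1. So 0 is a cost, and sums of costs are costs. The remaining assertions follow from (I), because $\prod_{i\le n}2^{\phi(S_i)}$ determines $\sum_i\phi(S_i)$. In particular, all the $S_i$ minimize $\phi$ iff this sum equals $n\min\phi$.

(2) The gadget $y=g(x)$ with a list $L$ at $y$ has weight $[g(S)\subseteq L]$. By linearity, with $2^\phi$ at $y$ it has weight $2^{\phi(g(S))}$.

(3) Write $w_\lambda(S)=c_S\prod_i g_i^{e_{S,i}}$, where $c_S$ is a nonzero rational and the $g_i$ are pairwise non-associate, nonconstant, irreducible integer polynomials. By Schur's theorem, each $g_i$ has a root modulo infinitely many primes. By Bézout's identity, two different $g_i$ have a common root modulo only finitely many primes.

We can thus choose distinct primes $p_i$, dividing no numerator or denominator of any $c_S$, such that $g_i$ has a root modulo $p_i$ that no other $g_j$ shares. By the Chinese remainder theorem, some positive integer $\lambda_0$ is congruent to all these roots and is not a zero of any $g_i$.

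Evaluation at $\lambda_0$ is injective on the group generated by the $w_\lambda(S)$. Indeed, suppose that an element $c\prod_i g_i^{e_i}$ of this group evaluates to 1. Taking $p_i$-adic valuations gives $e_i=0$ for every $i$, and then $c=1$.

So a product of values of $w_{\lambda_0}$ determines the corresponding product of polynomials, and hence its image under $h$. Rule (I) applies.

(4) First consider an uncertain table $T$ with probabilities $p(t)$. Each positive number $-\log p(t)$ is an integer combination of the logarithms of finitely many primes. Approximate these logarithms closely by rationals and clear denominators. This gives a homomorphism $h$ from the group generated by those primes to $\mathbb Z$ with $n_t=h(p(t))>0$ for all $t$. By (I), applied to the table weight, the $n_t$ define a positive additive cost $n$ on $T$.

Now let $U/\theta$ be a sort with $U\subseteq T$. Take the gadget that constrains a variable of sort $T$, with weight $\lambda^n$, to lie in the class $x$. Its weight is

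$$\prod_{a\in S}\Bigl(1-\prod_{t\in a}(1-\lambda^{n_t})\Bigr).$$

Apply part (3) with $h$ the degree. This gives the positive additive cost with values $n_a=\sum_{t\in a}n_t$. ∎
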